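# Online Conversion with Switching Costs: A Short Proof of the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online conversion with switching costs, a player buys (or sells) one unit of an asset in fractions and pays for every change in its trading rate. Lechowicz et al. identified the optimal competitive ratio for this problem. We give a short, self-contained proof of that value, covering convex costs, rate constraints, and both variants. The upper bound averages fixed-price rules and takes a few lines. The lower bound quotes the threshold price at the player's current utilization. The change of algorithm is necessary: a four-step instance shows that the original algorithm, RORO-min, does not attain the ratio in the generality claimed. We prove its guarantee for linear costs without rate constraints, and we prove the guarantee for RORO-max with neither restriction.

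## 1 Introduction

A buyer who must acquire an asset before a deadline has to weigh today's price against the chance of a better one. In *online conversion with switching costs* (OCS), introduced by Lechowicz et al. [5], the buyer also pays whenever the purchasing rate changes. Their motivating example is charging an electric vehicle smoothly with low-carbon electricity.

The problem joins two lines of work. *Online search* problems, such as one-way trading [2] and $k$-search [9], have a demand to meet but no switching cost. *Online metric* problems [1, 3] have a switching cost but no demand. The pause and resume problem [4] has both, with binary decisions.

The main result of [5] (Theorems 3.2 and 3.3 there) is that the best deterministic ratio for the minimization variant, OCS-min, is an explicit constant $\alpha$, attained by an algorithm called RORO-min. That algorithm minimizes a *pseudo-cost* at each step. Its analysis has three lemmas, one each for the optimum, the algorithm, and the rate constraints. The lower bound passes through a conversion function, integration by parts, and Grönwall's inequality. Both arguments are then repeated for the maximization variant, OCS-max. Later extensions [6, 7, 8] keep the pseudo-cost design, and we know of no simpler treatment. We therefore ask:

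> *Can the optimal ratio for OCS, with convex costs and rate constraints, be read directly from the threshold function?*

### 1.1 Contributions and Techniques

**Competitive results.** We prove that the optimal ratio for OCS-min is $\alpha$, charging the final compulsory trade as the proofs in [5] do. For the upper bound (Theorem 3.3), we average the rules "buy whatever costs at most $p$". A single integral then bounds both this average and the offline optimum. The proof has no pseudo-cost, no optimality conditions, and no separate case for rate constraints. The lower bound (Theorem 3.4) needs only a geometric sum and an identity for the threshold, and it also covers randomized algorithms. OCS-max follows by changing signs (Appendix B).

**A correction.** One part of the original statement cannot be proved, because it is false. With rate constraints, or with nonlinear convex costs, RORO-min is not $\alpha$-competitive. Theorem 3.5 gives a counterexample and proves the guarantee when both features are absent. The optimal ratio thus survives in full generality, but it is attained by a different algorithm.

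## 2 Problem Formulation and Preliminaries

We state the model and then describe the earlier ideas that we use.

### 2.1 Problem Formulation

At each step $t\in[T]$, the player sees a cost function $g_t$ and irrevocably buys $x_t\in[0,d_t]$. The *rate constraints* satisfy $d_t\le1$ and $\sum_t d_t\ge1$. The *utilization* is $w^{(t)}=x_1+\dots+x_t$, and we set $x_0=x_{T+1}=0$.

We call $x$ a *plan* if $|x|:=\sum_t x_t\le1$, and a *complete* plan if $|x|=1$. Any shortfall is bought in a *compulsory trade*. The cost of a plan is

$$
C(x)=\underbrace{\sum_{t=1}^{T}g_t(x_t)}_{\text{purchasing}}+\underbrace{\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|}_{\text{switching}}+\underbrace{U(1-|x|)}_{\text{compulsory trade}}. \tag{1}
$$

**Assumptions and additional notation.** Each $g_t$ is convex, with $g_t(0)=0$ and slopes in $[L,U]$. We call its right derivative $g_t'$ the *marginal price*. The constants $0<L<U$ and $0\le\beta<(U-L)/2$ are known. Plans form a convex set on which $C$ is convex. The switching cost of $x$ is at most $2\beta|x|$.

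**The compulsory trade.** Both bounds in [5] charge this trade $U$ per unit and no switching cost, and (1) follows that convention. One may take $T$ to be the last step before the trade begins. This corresponds to the analysis in [5], which assumes that the optimum's best opportunity has arrived by then.

Alternatively, $T$ may be the true deadline, with all $d_t$ known in advance. A plan $x$ is then completed online by buying

$$
z_t=\max\Big\{x_t,\ 1-\sum_{\tau<t}z_\tau-\sum_{\tau>t}d_\tau\Big\}.
$$

This follows $x$ until the second term first exceeds $x_t$. It then buys just enough to remain feasible, and buys $d_t$ at every later step. So $z$ is complete, $x_t\le z_t\le d_t$, and each additional unit costs at most $U$. Charging for the additional switching would add at most $2\beta(1-|x|)$ to (1). Our lower bound and counterexample hold whether or not that switching is charged.

**Competitive analysis.** Let $\mathrm{OPT}$ be the least cost of a complete plan. An online algorithm is *$c$-competitive* if its plan satisfies $C(x)\le c\cdot\mathrm{OPT}$ on every instance. For a randomized algorithm, we use the expected cost on each fixed instance.

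### 2.2 Background: Thresholds and Adversaries

**Random fixed thresholds.** El-Yaniv et al. [2] observed that averaging a randomized search rule gives a deterministic one-way trading algorithm. The closest precedent for our upper bound is due to Sun et al. [10], who study online selection with a maximization objective and no switching cost. They draw one static price, using the usual dynamic threshold as its quantile function, and compare with the optimum one price level at a time. We combine these two ideas and apply them to OCS.

**Adversaries that follow the threshold.** Presenting the optimal reservation prices in order is the standard lower-bound method for $k$-search [9]. Answering each acceptance with the worst price comes from [4, 5]. Continuous decisions create a further difficulty, since the player can provoke such answers with arbitrarily small purchases. Our addition is a geometric scale of tolerances that resolves it.

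None of these results is needed as a black box below.

## 3 Competitive Algorithms

We define the threshold, prove matching upper and lower bounds, and then return to RORO-min.

### 3.1 Solving OCS-min by averaging fixed thresholds

Let $\alpha$ be the positive solution of

$$
(U-2\beta-U/\alpha)\,e^{1/\alpha}=U-L-2\beta. \tag{2}
$$

It exists and is unique, because the left side decreases from $U-2\beta$ to $-\infty$ as $1/\alpha$ increases from $0$. In terms of the Lambert function,

$$
\alpha=\Big[W\Big(\big(\tfrac{2\beta+L}{U}-1\big)e^{2\beta/U-1}\Big)-\tfrac{2\beta}{U}+1\Big]^{-1},
$$

which is the constant of [5]. (The implicit equation printed there has a sign slip; (2) agrees with [6, Theorem 3.2].)

**Definition 3.1 (Threshold function).** For $w\in[0,1]$, let
$$\psi(w)=U-2\beta-(U-2\beta-U/\alpha)\,e^{w/\alpha}.$$

The threshold in [5] is $\phi=\psi+\beta$. The properties we need follow at once from the definition and (2):

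$$
\psi(0)=U/\alpha,\qquad \psi(1)=L,\qquad \alpha\psi'=\psi+2\beta-U<0. \tag{3}
$$

Integrating the last equation gives an identity that also appears in [5]:

$$
\int_0^w(\psi(u)+2\beta)\,du+U(1-w)=\alpha\psi(w). \tag{4}
$$

**Definition 3.2 (The algorithm AVG).** Let $a_t(p)$ be the length of the interval $\{u\in[0,d_t):g_t'(u)\le p\}$. This is the supply at step $t$ with marginal price at most $p$. The *fixed-threshold plan* $x^p$ buys this supply until the demand is met, and AVG plays an average $\bar x$ of such plans:

$$
x_t^p=\min\Big\{a_t(p),\ 1-\sum_{\tau<t}x_\tau^p\Big\},\qquad \bar x_t=\int_0^1x_t^{\psi(r)}\,dr.
$$

The integral exists because the partial sums of $x^p$ are monotone in $p$. An average of plans is a plan, and $\bar x_t$ depends only on the first $t$ steps. Hence AVG is a deterministic online algorithm.

**Theorem 3.3.** *AVG is $\alpha$-competitive for OCS-min, for all convex costs and all rate constraints.*

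*Proof.* The plan $x^p$ buys $M(p):=\min\{1,\sum_t a_t(p)\}$ in total. It pays at most $p+2\beta$ per unit, including switching. Hence $C(x^p)\le U+(p+2\beta-U)M(p)$. By Jensen's inequality and (3),

$$
C(\bar x)\le U+\int_0^1\alpha\psi'(r)\,M(\psi(r))\,dr=U-\alpha\int_L^{U/\alpha}M(p)\,dp. \tag{5}
$$

The purchasing cost of a complete plan equals $L+\int_L^U q(p)\,dp$, where $q(p)$ is the amount it buys at marginal prices above $p$. No plan buys more than $M(p)$ at marginal prices at most $p$, so $q(p)\ge1-M(p)\ge0$. Since $L<U/\alpha<U$ by (3),

$$
\mathrm{OPT}\ge L+\int_L^{U/\alpha}(1-M(p))\,dp=\frac U\alpha-\int_L^{U/\alpha}M(p)\,dp. \tag{6}
$$

The right side of (5) is $\alpha$ times the right side of (6). ∎

The proof also explains the constant. To make (5) and (6) match, the threshold $p\in[L,U/\alpha]$ is given density $\alpha/(U-2\beta-p)$. Equation (2) says that this density has total mass one. The next theorem shows that no other algorithm does better.

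**Theorem 3.4.** *For every online algorithm, deterministic or randomized, and every $\varepsilon>0$, there is an instance on which its expected cost is at least $\alpha\cdot\mathrm{OPT}-\varepsilon$. The instance has linear costs, all $d_t=1$, and a horizon announced in advance. Since $\mathrm{OPT}\ge L>0$, no competitive ratio below $\alpha$ is achievable.*

*Proof sketch.* At utilization $w$, the adversary offers the price $\psi(w)$. After any noticeable purchase it raises the price to $U$. The player therefore pays about $\psi+2\beta$ per unit, and about $\alpha\psi(w)$ in total by (4). Eventually the player lets a long run of offers pass, and the optimum spreads its purchase over that run for about $\psi(w)$. The full proof is in Appendix A.1.

Theorems 3.3 and 3.4 together show that the optimal competitive ratio for OCS-min is exactly $\alpha$.

### 3.2 The guarantee of RORO-min

The algorithm RORO-min of [5], with its ramping-on and ramping-off problems merged as in that paper's appendix, chooses

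$$
x_t\in\operatorname*{arg\,min}_{0\le v\le\min\{d_t,\,1-w^{(t-1)}\}}\ g_t(v)+\beta|v-x_{t-1}|-\int_{w^{(t-1)}}^{w^{(t-1)}+v}\phi(u)\,du. \tag{7}
$$

**Theorem 3.5.** *RORO-min is $\alpha$-competitive when all costs are linear and all $d_t=1$. The statement becomes false if either hypothesis is removed.*

The proof is in Appendix A.2. The failure comes from a very low price that is available in limited quantity. The rate-constraint lemma of [5] argues that such a price saves the algorithm at least as much as it saves the optimum. To preserve the ratio, however, the algorithm would have to save $\alpha$ times as much.

## 4 Conclusion

The optimal ratio for OCS follows from one differential equation, (3). It supplies both the distribution over fixed thresholds for the algorithm and the prices for the adversary. Averaging accommodates convex costs and rate constraints with no extra argument. It would be interesting to learn whether it also simplifies the multidimensional and metric extensions in [6, 7].

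## Appendix A: Proofs

### A.1 Lower bound for OCS-min

*Proof of Theorem 3.4.* The mean plan of a randomized algorithm defines a deterministic online algorithm. By convexity, its cost is at most the expected cost of the original. So we may assume that the algorithm is deterministic.

**The adversary.** Fix an integer $m\ge2$, and let $\delta=1/m$ and $T=(m+1)m^{m+1}$. All costs are linear and all $d_t=1$. The adversary keeps a counter $k$, initially $0$. At step $t$ it applies the first rule that fits:

1. *Interrupt.* If $x_{t-1}>\delta^{m+1-k}$, set the price to $U$ and reset $k$ to $0$.
2. *Offer.* If $k<m$, set the price to $\psi(w^{(t-1)})$ and increase $k$ by one.
3. *Stop.* Otherwise, set this price and all remaining prices to $U$.

Every interruption follows a purchase larger than $\delta^{m+1}$, so there are fewer than $m^{m+1}$ interruptions. At most $m$ offers occur in a row. Hence the adversary stops by step $T$. Let $w$ be the utilization just before it stops.

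**The player's cost.** Consider a maximal run of offers at steps $s+1,\dots,s+k$. Rule 1 did not apply at these steps, so

$$
\sum_{i=0}^{k-1}x_{s+i}\le\sum_{i=0}^{k-1}\delta^{m+1-i}\le2\delta\cdot\delta^{m+1-k}.
$$

If the run ends in an interruption, the right side is less than $2\delta x_{s+k}$. For the final run, $k=m$ and the right side is $2\delta^2\le\delta$. Summing over runs gives $\sum_{t\text{ offer}}x_{t-1}\le3\delta$.

A plan starts and ends at zero, so its total increase equals its total decrease. Its switching cost is therefore

$$
2\beta\sum_t(x_t-x_{t-1})^+\ \ge\ 2\beta\sum_{t\text{ offer}}(x_t-x_{t-1})\ \ge\ 2\beta\sum_{t\text{ offer}}x_t-6\beta\delta.
$$

Thus, apart from a total error of $6\beta\delta$, the player pays at least $\psi(w^{(t-1)})+2\beta$ per unit at each offer. The same holds at each interruption, because $U>\psi+2\beta$. The remaining $1-w$ costs $U$ per unit. Since $\psi$ is decreasing, (4) gives

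$$
C(x)\ge\int_0^w(\psi(u)+2\beta)\,du+U(1-w)-6\beta\delta=\alpha\psi(w)-6\beta\delta.
$$

**The optimal cost.** During the final run, the player buys at most $\delta^m+\dots+\delta\le2\delta$. By (3), $|\psi'|\le(U-L)/\alpha$, so every price in that run is at most $\psi(w)+2\delta(U-L)/\alpha$. Buying $\delta$ at each of its $m$ steps is a complete plan with switching cost $2\beta\delta$. Hence

$$
\alpha\cdot\mathrm{OPT}\le\alpha\psi(w)+2(U-L+\alpha\beta)\delta\le C(x)+2(U-L+\alpha\beta+3\beta)\delta.
$$

For large $m$, the last term is below $\varepsilon$. ∎

### A.2 Competitive results for RORO-min

*Proof of Theorem 3.5.* We first record two facts that hold on every instance. Since $\phi=\psi+\beta$ and $|a-b|=a+b-2\min\{a,b\}$, rule (7) maximizes

$$
S_t(v)=\int_{w^{(t-1)}}^{w^{(t-1)}+v}\psi(u)\,du+2\beta\min\{v,x_{t-1}\}-g_t(v).
$$

Let $w=|x|$ and $S=\sum_tS_t(x_t)$. Then $S\ge0$, because $S_t(0)=0$. The switching cost equals $2\beta w-2\beta\sum_t\min\{x_t,x_{t-1}\}$, so (4) gives

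$$
C(x)=\alpha\psi(w)-S. \tag{8}
$$

The second fact is that

$$
g_t'(x_t)\ge\psi(w)\quad\text{whenever }x_t<d_t. \tag{9}
$$

If $w=1$, this holds because $\psi(1)=L$. If $w<1$, then $x_t$ can be increased feasibly in (7). The right derivative of $S_t$ at $x_t$ is therefore nonpositive, which gives $g_t'(x_t)\ge\psi(w^{(t)})\ge\psi(w)$.

**Linear costs and $d_t=1$.** Every price is at least $\psi(w)$. This is trivial if $w=1$, and follows from (9) otherwise. Hence $\mathrm{OPT}\ge\psi(w)$, and (8) gives $C(x)\le\alpha\cdot\mathrm{OPT}$.

**A counterexample with rate constraints.** Take $U=100$, $\beta=1$, and $L=98-48\sqrt e\approx18.86$. By (2), $\alpha=2$. Thus $\psi(w)=98-48e^{w/2}$ and $\psi(\frac12)\approx36.37$. Let all $d_t=\frac12$, and present the linear prices

$$
19,\quad100,\quad37,\quad100.
$$

- At step 1, RORO-min buys $\frac12$, since $\psi>19$ on $[0,\frac12]$.
- At steps 2 and 4, rule (7) buys nothing, since $\psi+2\beta<100$.
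- At step 3, it buys nothing, since $x_2=0$ and $\psi(\frac12)<37$.

The other half is bought in the compulsory trade at price $100$. The total cost is $9.5+1+50=60.5$, or $61.5$ if switching in that trade is charged. The complete plan $(\frac12,0,\frac12,0)$ costs $9.5+18.5+2=30$. The ratio therefore exceeds $\alpha=2$.

Padding either end with steps of price $100$ changes neither cost. The example thus persists when the compulsory trade is an arbitrarily small part of the horizon.

**A counterexample with convex costs.** Use the same instance with all $d_t=1$, but give $g_1$ slope $19$ on $[0,\frac12]$ and slope $100$ on $[\frac12,1]$. The decisions and both costs are unchanged. If differentiability is required, round the corner within $[\frac12,\frac12+\eta]$. This changes the algorithm's cost by $O(\eta)$ and leaves the comparison plan's cost at $30$. ∎

## Appendix B: Problem Formulation and Proofs for OCS-max

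In OCS-max, the player sells under concave functions $g_t$ with $g_t(0)=0$ and slopes in $[L,U]$. The profit of a plan is

$$
\sum_tg_t(x_t)-\beta\sum_t|x_t-x_{t-1}|+L(1-|x|).
$$

We assume $2\beta<L$, as in [5], and $2\beta<U-L$. The proofs in [5] need the second condition too, since it is what makes their threshold increasing. Let $\omega>1$ solve $(\omega L-L-2\beta)e^\omega=U-L-2\beta$, that is,

$$
\omega=W\Big(\frac{U/L-1-2\beta/L}{e^{1+2\beta/L}}\Big)+1+\frac{2\beta}{L}.
$$

RORO-max is rule (7) with $-g_t$ in place of $g_t$ and $-\Phi$ in place of $\phi$, where $\Phi(w)=L+\beta+(\omega L-L-2\beta)e^{\omega w}$.

**Theorem B.1.** *The optimal competitive ratio for OCS-max, deterministic or randomized, is $\omega$. Both AVG and RORO-max attain it, for all concave price functions and all rate constraints.*

*Proof.* Substitute

$$
(g_t,\ L,\ U,\ \alpha)\ \longmapsto\ (-g_t,\ -U,\ -L,\ 1/\omega).
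$$

Then $C$ is the negative of the profit, (2) becomes the equation for $\omega$, and $\phi$ becomes $-\Phi$. Properties (3) and (4) continue to hold.

The inequalities $C(\bar x)\le\alpha\cdot\mathrm{OPT}$ and $C(x)\ge\alpha\cdot\mathrm{OPT}-\varepsilon$ were derived from (3), (4), and $\alpha>0$, without using the signs of the prices. In terms of profit, they say that AVG always earns at least $\mathrm{OPT}/\omega$, and that every algorithm earns at most $\mathrm{OPT}/\omega+\varepsilon$ on some instance. The optimal profit is at least $L-2\beta>0$ in the original parameters, so the optimal ratio is $\omega$.

For RORO-max, we remain in the substituted notation, where (8) and (9) still hold. Put $p=\psi(w)$. For $0\le v\le x_t$,

$$
pv-g_t(v)\le S_t(v)\le S_t(x_t),
$$

because $\psi\ge p$ on $[0,w]$. By (9) and convexity, $pv-g_t(v)$ is nonincreasing on $[x_t,d_t]$. Hence $pv-g_t(v)\le S_t(x_t)$ on all of $[0,d_t]$.

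Summing this inequality along an optimal complete plan gives $\mathrm{OPT}\ge p-S$. Since $S\ge0$ and now $\alpha=1/\omega<1$, equation (8) yields

$$
C(x)=\alpha p-S\le\alpha(p-S)\le\alpha\cdot\mathrm{OPT}.\qquad∎
$$
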